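# Polynomial-Time List Recovery of Uncorrelated Dependent Sources up to a Sharp Fisher Information Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract—** Bounded Component Analysis separates dependent sources whose joint support is a box. This paper gives a recovery guarantee that needs neither boundedness nor independence. Consider a noiseless, full column rank mixture of $n$ uncorrelated unit variance sources. Assume constant bounds on their marginal moments up to a fixed order, and on their expected inverse conditional variances given the other sources. Let $\theta^2$ be the average of the latter quantities times the average inverse Fisher information, measured with bounded polynomial test functions of fixed degree. For $\theta<1$ and fixed $\epsilon>0$, a polynomial-time algorithm returns a list of filters whose best squared correlations with the sources average at least $(1-\theta)^2-\epsilon$. The list attains constant correlation with a fraction $1-\theta-\epsilon$ of the sources. In the worst case this fraction is optimal even with unlimited data, and a list is unavoidable. With $O(\log n)$ pilot samples, the list yields a single separator. For sources with uniformly sharp endpoints, or with atoms and exponential tails, the average error can be any positive constant, even for correlated sources with well conditioned covariance.

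**Index Terms—** Bounded component analysis, dependent source separation, Fisher information, list recovery, semidefinite programming.

## I. INTRODUCTION

Most guarantees in blind source separation rest on independence of the sources [1]. In that setting, Independent Component Analysis (ICA) has polynomial-time algorithms [2], [3], including some that tolerate a small fraction of outliers [4], [5].

Cruces [6] introduced Bounded Component Analysis (BCA), in which independence is replaced by domain separability: the joint support must be a product of bounded sets. Erdogan [7] showed that, for uncorrelated sources of this kind, the global minimizers of the total output range are the perfect separators. He also related the stationary points of the resulting algorithm to those of kurtosis maximization. His analysis assumes that the data contain the exponentially many corners of the support, and it does not establish global convergence. Tatli and Erdogan [8] weakened the corner assumption for the global optimizers of a determinant criterion.

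Other approaches prescribe the form of the dependence. Examples are dependence through variances [9], linear conditional expectations [10], and data from several domains [11]. The sum-of-squares algorithms of [12], [13] allow dependent sparse sources, provided that all non-square mixed moments of a given order vanish.

This article asks how much dependence of unspecified form can be tolerated. The answer compares two quantities: the Fisher information $\mathcal I$ of a source, and the variance $\sigma^2$ that it retains when all the others are known. For uncorrelated sources with a fixed common marginal law having exponential tails, and with conditional variances at least $\sigma^2$, nontrivial list recovery is possible in polynomial time whenever
$$\mathcal I\sigma^2>1.$$
The constant 1 cannot be lowered. For independent unit variance sources, $\sigma^2=1$, and the inequality is exactly the non-Gaussianity condition of ICA. For bounded sources with a sharp endpoint, $\mathcal I=\infty$, and any positive $\sigma^2$ suffices. To our knowledge, no earlier polynomial-time guarantee covers this class of joint laws.

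The guarantees concern the average over the sources, at fixed accuracy. The output is a list of candidate filters, and we prove that this cannot be avoided under our assumptions.

Several ingredients are classical. Fisher information appears as a projection index in [14], and finite-dimensional score approximations are used for separation in [15]. Lemma 3 plays the role that Stam's inequality [16] plays for independent sums, and its proof uses Stein's method [17]. The spectral constraint and the Gaussian contraction of Lemma 4 come from Ma, Shi and Steurer [13]. List outputs are standard in robust learning [18].

The article is arranged as follows. Section II describes the model. Section III presents the criterion, the main theorem and the algorithm. Section IV contains the analysis and the converse results, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_*$ is the sum of singular values. Matrices carry the trace inner product. The vector $e_i$ is the $i$th coordinate vector, $s_{-i}$ is $s$ without its $i$th entry, and $t_+=\max(t,0)$. Running times count real arithmetic operations, with Gaussian draws at unit cost and symmetric eigendecompositions at polynomial cost.

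## II. DEPENDENT SOURCE SEPARATION SETUP

We observe independent samples of $y=Hs$, where $s\in\mathbb R^n$, $n\ge2$, has zero mean and unit variance entries. A complex source is treated as two real sources. Let $R_s=E[ss^T]$, and define
$$V_i=\operatorname{Var}(s_i\mid s_{-i}),\qquad \Gamma_i=E[1/V_i].$$
Fix an integer $k\ge2$ and constants $B,\kappa\ge1$. The assumptions are:

- **A1.** $H$ has full column rank.
- **A2.** $\kappa^{-1}I\preceq R_s\preceq\kappa I$, and $E s_i^{8k}\le B$ for all $i$.
- **A3.** $\Gamma_i\le B$ for all $i$.

The uncorrelated setting of [7] is $\kappa=1$. Assumption A3 says that no source is too predictable from the others. It holds, for example, if the sources are independent given an arbitrary latent variable and have conditional variances at least $1/B$. It also holds for the real and imaginary parts of independent cross-shaped 32-QAM symbols, which are not domain separable.

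Exact whitening produces $x=As$ with $AR_sA^T=I$. The singular values of $A$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Let $a_i$ and $q_i$ be the columns of $A$ and $A^{-T}$. Then $q_i^Tx=s_i$ and $\|q_i\|=1$. A filter $w$ has output
$$z=w^Tx=\sum_i g_is_i,\qquad g_i=a_i^Tw. \tag{1}$$
For $\kappa=1$, the matrix $A$ is orthogonal and $a_i=q_i$.

The quality of a finite list $\mathcal L$ of filters for source $i$ is
$$\rho_i=\max_{f\in\mathcal L}\big|\operatorname{corr}(f^Ty,s_i)\big|.$$
Thus $1-\rho_i^2$ is the mean squared error of the best filter after scaling.

## III. TOTAL INVERSE FISHER INFORMATION MINIMIZATION AS A SEPARATION APPROACH

The Fisher information of a real random variable is
$$\mathcal I(z)=\sup_\psi\frac{(E\psi'(z))^2}{E\psi(z)^2}, \tag{2}$$
where $\psi$ is smooth and compactly supported, with $E\psi(z)^2>0$. It is finite only if $z$ has an absolutely continuous density, in which case it has its usual value [19, Thm. 4.2].

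We use a finite-dimensional version of $1/\mathcal I$. With $\psi_c(t)=\sum_{j=0}^kc_jt^j$, put
$$\omega_k(z)=\min\{E\psi_c(z)^2:\ E\psi_c'(z)=1,\ \|c\|\le k\}. \tag{3}$$

**Lemma 1:** Let $\mathcal F$ be a weakly compact family of laws with $\sup_{\mathcal F}Ee^{a|z|}<\infty$ for some $a>0$. If $\mathcal I\ge\mathcal I_0$ on $\mathcal F$, where $\mathcal I_0\in(0,\infty]$, then
$$\lim_{k\to\infty}\sup_{\mathcal F}\omega_k\le1/\mathcal I_0.$$

*Proof:* See the Appendix.

For each fixed $b$, the following two families satisfy Lemma 1 with $\mathcal I_0=\infty$, because they are weakly compact and no member has a continuous density:

- *Sharp endpoints:* laws on $[-b,b]$ that put mass at least $t/b$ within distance $t$ of their upper endpoint, for all $0<t\le1$.
- *Atoms:* laws with $Ee^{|z|/b}\le b$ and an atom of mass at least $1/b$. These include finite constellations and sparse sources.

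The quantity $\omega_k$ connects the two criteria compared in [7]. For a symmetric unit variance law, the minimum in (3) over all cubics is
$$\Big(1+\frac{(Ez^4-3)^2}{Ez^6-(Ez^4)^2}\Big)^{-1},$$
a normalized kurtosis criterion. At large $k$, the test functions can instead detect the endpoints of the range.

For $\kappa=1$, the counterpart of total range minimization is
$$\text{minimize }\ \frac1n\sum_{j=1}^n\omega_k\big((Wx)_j\big)\qquad\text{subject to }\ W^TW=I. \tag{4}$$
We solve a convex relaxation of (4), with a moment bound on the outputs. Its performance is governed by
$$\theta_k=\Big(\frac1n\sum_i\omega_k(s_i)\Big)^{1/2}\Big(\frac1n\sum_i\Gamma_i\Big)^{1/2}. \tag{5}$$

**Theorem 1:** For all $k,B,\kappa$ and $\epsilon\in(0,1)$, there are a constant $C$ and a randomized algorithm, depending only on these parameters, with the following property. Under A1–A3, the algorithm uses at most $n^C$ samples, runs in polynomial time, and returns at most $n^C$ filters. With probability at least $1-1/n$:

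(a) If $\kappa=1$, then $\ \frac1n\sum_i\rho_i^2\ge(1-\theta_k)_+^2-\epsilon$.

(b) If $\kappa=1$, then at least $(1-\theta_k-\epsilon)n$ sources have $\rho_i\ge1/C$.

(c) For every $\kappa$, $\ \frac1n\sum_i(1-\rho_i^2)\le23\kappa^6\theta_k+\epsilon$.

The proof is in Section IV. Choosing first $k$ and then $B$ large enough, Lemma 1 gives the following consequence.

**Corollary 1:** Assume A1. Let all marginals belong to a fixed family as in Lemma 1, and let $V_i\ge\sigma^2$ almost surely for a fixed $\sigma>0$. For fixed $\epsilon>0$, polynomial time and polynomially many samples suffice to obtain, with probability at least $1-1/n$, a list such that:

- If the sources are uncorrelated and $\mathcal I_0\sigma^2>1$, then
$$\frac1n\sum_i\rho_i^2\ge\Big(1-\frac1{\sqrt{\mathcal I_0\sigma^2}}\Big)^2-\epsilon.$$
- If $\mathcal I_0=\infty$ and $\kappa^{-1}I\preceq R_s\preceq\kappa I$ for a fixed $\kappa$, then $\frac1n\sum_i\rho_i^2\ge1-\epsilon$.

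A pilot is an additional sample for which $s$ is revealed. Least squares needs $n$ pilots to determine a separator, whereas selecting from the list needs far fewer.

**Corollary 2:** In the setting of Theorem 1, $O(\log n)$ pilots suffice to compute in polynomial time a single matrix $W$ such that, with probability at least $1-2/n$, the conclusions of Theorem 1 hold and
$$E\big(s_i-(Wy)_i\big)^2\le1-\rho_i^2+\epsilon\quad\text{for all }i.$$

*Proof:* See the Appendix.

### A. Algorithm

For $z=w^Tx$, define the following polynomials in $(w,c)$:
$$P_0=E\psi_c(z)^2,\qquad P_1=E\psi_c'(z),\qquad P_2=\sum_{l=0}^kEz^{4l}.$$
The algorithm uses small constants $\gamma,\eta$ and a large constant $K$. They are chosen in this order and depend only on $k,B,\kappa,\epsilon$.

**1) Whitening.** Compute a matrix $W_{\rm pre}$ with $n$ rows such that $W_{\rm pre}y$ has sample second moment matrix $I$. Form the sample versions $\hat P_0,\hat P_1,\hat P_2$ from $W_{\rm pre}y$.

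**2) Relaxation.** Consider linear functionals $\tilde E$ on polynomials in $(w,c)$ of degree at most $12k$. Minimize $\tilde E\hat P_0$, to accuracy $\gamma/2$, subject to the following constraints:

- $\tilde E1=1$.
- $\tilde E[hp^2]\ge0$ whenever $\deg(hp^2)\le12k$ and $h$ is one of
$$1,\quad 2-\|w\|^2,\quad 2k^2-\|c\|^2,\quad 2(k+1)B-\hat P_2,\quad\gamma^2-(\hat P_1-1)^2. \tag{6}$$
- The matrix $X=n\tilde E[ww^T]$ equals $I$ if $\kappa=1$. Otherwise it satisfies $(2\kappa)^{-1}I\preceq X\preceq2\kappa I$.

This is a semidefinite program. The intended $\tilde E$ is the average over the rows of $W$ and their test functions, so that $X=I$ is the constraint in (4).

**3) Contraction.** Draw polynomially many $n\times n$ matrices $Z$ with independent standard Gaussian entries. For each, compute an orthonormal eigenbasis of
$$M_Z=n\tilde E\big[(w^TZw)\,ww^T\big].$$
Call a subspace *admissible* if it is spanned by at most $K$ of all the eigenvectors so obtained.

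**4) Listing.** Take an $\eta^2$-net of constant size in the unit sphere of every admissible subspace. Return $W_{\rm pre}^Tu$ for all net points $u$.

The next lemma accounts for sampling. In it, $P_0,P_1,P_2$ are expectations over a fresh source vector, with $A$ held fixed.

**Lemma 2:** With polynomially many samples, the following holds with probability at least $1-1/(2n)$. There is a matrix $A$ with $AR_sA^T=I$ and $\|W_{\rm pre}H-A\|\le\eta^2/(4\sqrt\kappa)$. Step 2 returns a feasible $\tilde E$ in polynomial time, and for all $p$ of degree at most $4k$,
$$\tilde EP_0\le\frac1n\sum_i\omega_k(s_i)+\gamma, \tag{7}$$
$$\tilde E[p^2(P_1-1)^2]\le4\gamma^2\tilde Ep^2,\qquad\tilde E[p^2P_2]\le3(k+1)B\,\tilde Ep^2. \tag{8}$$

*Proof:* See the Appendix.

Let $d_i$ be the distance from $q_i$ to the nearest admissible subspace. The net mesh and the whitening bound give
$$\rho_i\ge\sqrt{1-d_i^2}-2\eta^2. \tag{9}$$
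It therefore suffices to bound the $d_i$.

## IV. RECOVERY ANALYSIS RESULTS

We work on the event of Lemma 2. In this section, $C$ denotes constants depending only on $k,B,\kappa$.

Let $\mathcal P$ be the space of polynomials of degree at most $6k$, with inner product $\langle p,p'\rangle=n\tilde E[pp']$, modulo its null vectors. Define operators from $\mathbb R^n$ to $\mathcal P$ by
$$\mathcal Wu=u^Tw,\qquad G=\mathcal WA.$$
Then $Ge_i=g_i$ and $\mathcal W^*\mathcal W=X$. The operator $G$ is the relaxed overall mapping from the sources to the outputs. Both operators are isometries when $\kappa=1$.

For $\deg p<6k$, the norm constraints in (6) give
$$\|p\,w_j\|\le C\|p\|,\qquad\|p\,c_j\|\le C\|p\|,\qquad\sum_j\|p\,g_j\|^2\le2\kappa\|p\|^2. \tag{10}$$
The last bound uses $AA^T\preceq\kappa I$. Also $\|g_i\|^2=a_i^TXa_i\le2\kappa^2$.

### A. Structure of the Overall Mapping

**Lemma 3:** There are polynomials $F_i(w,c)$ of degree at most $k$ such that
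$$\|pF_i\|\le C\|p\|\quad\text{whenever }\deg p\le2, \tag{11}$$
and such that the operator $L$ defined by $Le_i=g_i^2F_i$ satisfies
$$\|G-L\|_*\le n\theta',\qquad\theta'=\theta_k+C\sqrt\gamma. \tag{12}$$

For an actual orthogonal separator, the lemma says that $G$ is close to a matrix with $|L_{ji}|\le CG_{ji}^2$. If all entries of $G$ were small, $L$ would be negligible and $\|G-L\|_*$ would be close to $n$. Hence $\theta'<1$ forces large entries.

*Proof:* Put $\Delta_i=s_i-E[s_i\mid s_{-i}]$ and $\xi_i=\Delta_i/V_i$. Then
$$E[\xi_i\mid s_{-i}]=0,\qquad E[\xi_i\Delta_i\mid s_{-i}]=1,\qquad E\xi_i^2=\Gamma_i.$$
Write $\psi=\psi_c$ and $h=g_i\Delta_i$. By (1), $z-h$ is a function of $s_{-i}$. Therefore
$$E[\xi_i\psi(z-h)]=0,\qquad E[\xi_ih\,\psi'(z-h)]=g_iE\psi'(z-h).$$
This gives the polynomial identity
$$\begin{aligned}g_iP_1-E[\xi_i\psi(z)]={}&g_iE[\psi'(z)-\psi'(z-h)]\\&-E\big[\xi_i\big(\psi(z)-\psi(z-h)-h\psi'(z-h)\big)\big].\end{aligned}$$
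As polynomials in $z$ and $h$, the first difference on the right is divisible by $h$, and the second by $h^2$. So the right side equals $g_i^2F_i$. Here $F_i$ has degree at most $k$ and is a linear combination, with coefficients depending only on $k$, of terms
$$c_j\,g_i^a\,E[\chi\Delta_i^rz^l],\qquad\chi\in\{1,\xi_i\},\quad 0\le j,a,r,l\le k.$$

To bound such a term, use
$$\big(E[\chi\Delta_i^rz^l]\big)^2\le E\chi^2\cdot E[\Delta_i^{2r}z^{2l}]\le\tfrac12E\chi^2\,\big(E\Delta_i^{4r}+P_2\big).$$
In each inequality, the difference of the two sides is a sum of expectations of squares of polynomials in $w$. Both inequalities therefore remain valid after multiplying by $(p\,c_jg_i^a)^2$ and applying $\tilde E$. Since $E\chi^2\le B$ and $E\Delta_i^{4r}\le2^{4r}B$, the bound (11) follows from (8) and (10).

The identity can be rearranged as
$$(G-L)e_i=E[\xi_i\psi_c(w^Tx)]+g_i(1-P_1).$$
By (8), the second term defines an operator of nuclear norm at most $2\gamma\sum_i\|g_i\|\le C\gamma n$. The first term defines the expectation of the rank-one operator $u\mapsto(\xi^Tu)\,\psi_c(w^Tx)$. By convexity and Cauchy–Schwarz, its nuclear norm is at most
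$$\big(E\|\xi\|^2\big)^{1/2}\big(E\|\psi_c(w^Tx)\|_{\mathcal P}^2\big)^{1/2}=\Big(\sum_i\Gamma_i\Big)^{1/2}\big(n\tilde EP_0\big)^{1/2}.$$
Now (7) gives (12). ∎

### B. Vectors Captured by the List

Define $N_i=n\tilde E[g_i^2ww^T]$. This matrix is positive semidefinite, and $\operatorname{tr}N_i\le2\|g_i\|^2\le4\kappa^2$.

**Lemma 4:** Fix $\beta>0$. With polynomially many draws in Step 3, the following holds with probability at least $1-1/(2n)$. For every $i$, some subspace $S_i$, spanned by at most $4\kappa^2/\beta$ of the computed eigenvectors, satisfies
$$u^TN_iu\le3\beta\|u\|^2\quad\text{for all }u\perp S_i. \tag{13}$$

*Proof:* We follow the method of [13]. Write $M_Z=\sum_{a,b}Z_{ab}M_{ab}$, where $M_{ab}=n\tilde E[w_aw_bww^T]$. The Gaussian series inequality [20, Thm. 4.1.1] states that
$$E\|M_Z\|\le\sqrt{2\log(2n)}\,\Big\|\sum_{a,b}M_{ab}^2\Big\|^{1/2}.$$

Let $\tilde E'$ be a copy of $\tilde E$ acting on variables $w'$. Kronecker products of positive semidefinite matrices are positive semidefinite. Hence $\tilde E\tilde E'$ is nonnegative on squares, and on squares multiplied by $2-\|w\|^2$ or $2-\|w'\|^2$, in the degrees used below.

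For a unit vector $u$, put $\alpha=u^Tw$, $\alpha'=u^Tw'$ and $t=w^Tw'$. We have
$$4-t^2=(\|w\|^2\|w'\|^2-t^2)+2(2-\|w\|^2)+\|w\|^2(2-\|w'\|^2),$$
and the first term on the right is a sum of squares. Consequently,
$$\begin{aligned}\sum_{a,b}\|M_{ab}u\|^2&=n^2\tilde E\tilde E'[\alpha\alpha't^3]\le\tfrac12n^2\tilde E\tilde E'[\alpha^2t^2+\alpha'^2t^4]\\&\le\tfrac52n^2\tilde E\tilde E'[\alpha^2t^2]=\tfrac52n\tilde E[\alpha^2\,w^TXw]\le20\kappa^2.\end{aligned}$$
Thus $E\|M_Z\|\le C\sqrt{\log n}$.

Fix $i$ and decompose $Z=\zeta a_ia_i^T/\|a_i\|^2+Z'$, where $\zeta$ is standard Gaussian and independent of $Z'$. Then
$$M_Z=\zeta N_i/\|a_i\|^2+M_{Z'}.$$
Jensen's inequality gives $E\|M_{Z'}\|\le E\|M_Z\|$, so $\|M_{Z'}\|\le C\sqrt{\log n}$ with probability at least $1/2$. Independently, $\zeta\ge C\kappa\beta^{-1}\sqrt{\log n}$ with probability at least $n^{-C'}$, where $C'$ also depends on $\beta$. When both events occur, a positive multiple of $M_Z$ is within $\beta$ of $N_i$ in operator norm. With enough draws, this happens at least once for every $i$, with the required probability.

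Let $S_i$ be spanned by the computed eigenvectors of this multiple whose eigenvalues exceed $2\beta$. By Weyl's inequality there are at most $\operatorname{tr}N_i/\beta$ of them, and (13) follows. ∎

For a function $\phi$ on $[0,\infty)$ with $\phi(0)=0$, let $\phi(L)$ be obtained by applying $\phi$ to the singular values of $L$ and keeping the singular vectors. The algorithm cannot compute $L$, but its list captures the vectors derived from $L$ in this way.

**Lemma 5:** Fix $\Lambda$ and $\eta$. There are $\beta$ and $K$, independent of $n$, such that the following holds on the event of Lemma 4. For every $\Lambda$-Lipschitz function $\phi$ with $\phi(0)=0$ and every $i$, the vector $\mathcal W^*\phi(L)e_i$ is within $\eta$ of an admissible subspace. Any smaller $\beta$ also works if $K$ is increased.

*Proof:* Let $v_j=\mathcal W^*Le_j$. For a unit vector $u\perp S_j$, (11) and (13) give
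$$|u^Tv_j|=\big|\langle(u^Tw)g_j,\ g_jF_j\rangle\big|\le C\sqrt{u^TN_ju}\le C\sqrt\beta.$$
So $v_j$ is within $C\sqrt\beta$ of $S_j$.

Next, by (10) and (11),
$$\sum_j|(L^*L)_{ij}|=\sum_j\big|\langle g_ig_jF_i,\ g_ig_jF_j\rangle\big|\le C\sum_j\|g_ig_j\|^2\le C. \tag{14}$$
Thus $L^*L$ is bounded as an operator on $\ell_1$. In particular, $\|L\|\le C$.

By the Weierstrass theorem, there is an odd polynomial $t\,p(t^2)$ approximating $\phi$ on $[0,C]$ so closely that
$$\|\mathcal W^*\phi(L)-\mathcal W^*Lp(L^*L)\|\le\eta/3.$$
The functions $\phi$ under consideration form a compact set on $[0,C]$. So the degree and the coefficients of $p$ can be bounded independently of $\phi$ and $n$. By (14), the vector $\lambda=p(L^*L)e_i$ then has $\|\lambda\|_1\le C'$, with $C'$ independent of $n$ and $\beta$.

In the sum $\mathcal W^*L\lambda=\sum_j\lambda_jv_j$, keep only the $K'$ coefficients of largest magnitude. The discarded coefficients have Euclidean norm at most $C'/\sqrt{K'}$, so the sum changes by at most $CC'/\sqrt{K'}$. Projecting each remaining $v_j$ onto $S_j$ changes it by at most $CC'\sqrt\beta$. Choose $K'$ and $\beta$ to make both errors at most $\eta/3$, and take $K=K'\lceil4\kappa^2/\beta\rceil$. ∎

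### C. Proof of Theorem 1

Apply Lemma 5 with $\Lambda=\max(2/\eta^2,2\kappa^2)$ and $\beta\le\eta^2/12$. The events of Lemmas 2 and 4 hold together with probability at least $1-1/n$. The sample size, running time and list size are polynomial.

*Part (a).* We approximate $G$ by a function of $L$. Use the right singular vectors of $L$ as a basis of $\mathbb R^n$, and complete its left singular vectors to an orthonormal basis of $\mathcal P$. In these bases $L$ is diagonal, with entries $\ell_1,\dots,\ell_n\ge0$, and the matrix $(G_{jl})$ has orthonormal columns.

Cut $[0,\infty)$ at the points $t_0,t_0+\eta,t_0+2\eta,\dots$, and group the indices $j\le n$ according to the interval containing $\ell_j$. By averaging over $t_0\in(0,\eta]$, we may assume that at most $\eta n$ of the $\ell_j$ lie within $\eta^2$ to the right of a cut point.

Put $m_j=0$ for the group of $[0,t_0)$, and also for $j>n$. On every other group, let $m_j$ be the group average of the diagonal entries $G_{ll}$. Define
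$$\bar G=\operatorname{diag}(m_j),\qquad r^2=\frac1n\sum_jm_j^2\le1,\qquad D=G-\bar G.$$
We claim that
$$r\ge1-\theta'-\eta. \tag{15}$$

Assume $r<1$, and consider the test matrix
$$T_{jl}=\frac{D_{jl}}{\sqrt{(1+|m_j|)(1+|m_l|)}}.$$
For any vectors $u,v$, Cauchy–Schwarz gives
$$|u^TDv|\le\|u\|\|v\|+\sum_j|m_ju_jv_j|\le\Big(\sum_j(1+|m_j|)u_j^2\Big)^{1/2}\Big(\sum_l(1+|m_l|)v_l^2\Big)^{1/2}.$$
Hence $\|T\|\le1$.

Let $L_0$ be obtained by rounding each $\ell_j$ down to the left end of its interval, so that $\|L-L_0\|_*\le\eta n$. The diagonal of $T$ sums to zero on every group except the first. Both $L_0$ and $\bar G$ are diagonal, constant on groups, and zero on the first group. So both are orthogonal to $T$, and (12) yields
$$\langle T,D\rangle=\langle T,G-L_0\rangle\le n(\theta'+\eta). \tag{16}$$

Within any group, the squared column norms of $D$ sum to $\sum_j(1-m_j^2)$, and the squared row norms sum to at most this amount. It follows that $\sum_{j,l}D_{jl}^2=n(1-r^2)$, and that
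$$\sum_{j,l}D_{jl}^2\,\frac{|m_j|+|m_l|}2\le\sum_j\big(|m_j|-|m_j|^3\big)\le n(r-r^3).$$
The last step is the power mean inequality. The arithmetic–geometric mean inequality and Cauchy–Schwarz now give
$$\langle T,D\rangle\ge\sum_{j,l}\frac{D_{jl}^2}{1+(|m_j|+|m_l|)/2}\ge\frac{n(1-r^2)^2}{1-r^2+r-r^3}=n(1-r).$$
Together with (16), this proves (15).

Return to the original coordinates and put $u_i=\mathcal W^*\bar Ge_i$. Since $\mathcal Wq_i=Ge_i$,
$$\sum_iq_i^Tu_i=\langle G,\bar G\rangle=nr^2,\qquad\sum_i\|u_i\|^2\le\|\bar G\|_F^2=nr^2.$$
Hence $\sum_i\|q_i-u_i\|^2\le n(1-r^2)$.

Take the step function equal to the group value $m_j$ on each interval, and to zero on empty intervals. Make it continuous by linear interpolation over a length $\eta^2$ to the right of each cut point. The resulting $\phi$ is $2\eta^{-2}$-Lipschitz, vanishes at zero, and satisfies $\|\phi(L)-\bar G\|_F\le2\sqrt{\eta n}$. By Lemma 5,
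$$\Big(\frac1n\sum_id_i^2\Big)^{1/2}\le\sqrt{1-r^2}+2\sqrt\eta+\eta.$$
Part (a) follows from (9) and (15) when $\gamma$ and $\eta$ are small enough.

*Part (b).* Let $J=\{i:\|g_i^2\|\le\eta\}$, and let $\Pi_J$ be the coordinate projection onto $J$. By (11), $\|Le_i\|\le C\eta$ for $i\in J$. Since $\|G\Pi_J\|\le1$,
$$|J|=\langle G\Pi_J,G\rangle\le\|G-L\|_*+C\eta n\le(\theta'+C\eta)n.$$
For $i\notin J$, let $q_i'$ be the projection of $q_i$ onto the admissible subspace $S_i$. By (13) and $\|N_i\|\le4$,
$$\eta<\|g_i^2\|=\|N_i^{1/2}q_i\|\le2\|q_i'\|+\sqrt{3\beta}.$$
Thus $\|q_i'\|\ge\eta/4$, and (9) gives $\rho_i\ge\eta/8$ for $\eta\le1/16$. This proves (b).

*Part (c).* The singular values of $G$ lie in $[1/b,b]$, where $b=\sqrt2\kappa$. Let $\phi(t)$ equal $b^2t$ on $[0,1/b]$, $1/t$ on $[1/b,b]$, and $1/b$ for $t\ge b$. This function is $b^2$-Lipschitz, and
$$\mathcal W^*\phi(G)=\mathcal W^*G(G^*G)^{-1}=XA(A^TXA)^{-1}=A^{-T}.$$

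Let $L'$ be $L$ with its singular values truncated at $b$. It is the Frobenius projection of $L$ onto the operator norm ball of radius $b$, which contains $G$. Therefore
$$\|L'-G\|_F^2\le\langle L'-G,L-G\rangle\le2bn\theta'.$$
Also $\phi(L)=\phi(L')$, and
$$\|\phi(L')-\phi(G)\|_F\le b^2\|L'-G\|_F.$$
To see this last bound, extend $\phi$ to an odd function and pass to the symmetric dilations of $L'$ and $G$. For symmetric matrices $P,Q$ with eigenpairs $(\lambda_j,u_j)$ and $(\mu_l,v_l)$, one has
$$\|\phi(P)-\phi(Q)\|_F^2=\sum_{j,l}\big(\phi(\lambda_j)-\phi(\mu_l)\big)^2(u_j^Tv_l)^2,$$
and the Lipschitz bound applies term by term.

Combining these estimates with $\|\mathcal W\|^2\le2\kappa$ gives
$$\frac1n\sum_i\|\mathcal W^*\phi(L)e_i-q_i\|^2\le4\kappa b^5\theta'\le23\kappa^6\theta'.$$
Lemma 5 and (9) complete the proof. ∎

### D. Limits of Recovery

In the next theorem, a list may be computed by any procedure, from any number of samples of $y$, with the source law known.

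**Theorem 2:**

(a) Let $\theta\in(0,1]$ and $\epsilon>0$. There are $k,B$ and, for all large $n$, uncorrelated sources satisfying A2 and A3 with $\theta_k\le\theta+\epsilon$, together with a random orthogonal $H$, such that the following holds. Every list of size $e^{o(n)}$ has, with probability tending to one, $\rho_i=o(1)$ for at least $\lfloor\theta n\rfloor$ sources.

(b) Let $a\ge1$ and $\epsilon>0$. There are $k,B$ and, for infinitely many $n$, uncorrelated sources satisfying A2 and A3 with $\theta_k\le\epsilon$, together with a random orthogonal $H$, such that the following holds. For every list of size at most $n^a$, the expected fraction of sources with $\rho_i\ge\epsilon$ tends to zero.

*Proof:* See the Appendix.

Part (a) shows that the fraction in Theorem 1(b), and hence the threshold 1, is optimal. Together with Theorem 1(a), it places the best worst-case mean squared error between $\theta$ and $2\theta-\theta^2$. Part (b) shows that a single blind separator cannot replace the list, and that the exponent of the list size must depend on the parameters of the class.

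## V. CONCLUSION

For uncorrelated sources under A1–A3, the worst-case possibility of list recovery is decided by comparing marginal Fisher information with conditional variance. A convex relaxation reaches the threshold in polynomial time. Non-Gaussianity in ICA and sharp endpoints in BCA are two ways of satisfying the same inequality.

The exponents in our bounds are large, so the algorithm is not proposed as a practical method. It may miss a small fraction of the sources even when $\theta_k$ is small, and for independent sources classical ICA gives more accurate recovery. The exact worst-case error between $\theta$ and $2\theta-\theta^2$, and the threshold for correlated sources, remain open.

## APPENDIX

*Proof of Lemma 1:* Fix a law in $\mathcal F$. The sequence $\omega_k$ decreases to a limit $\omega$. We first show that $\omega\le1/\mathcal I$, which is trivial if $\omega=0$.

If $\omega>0$, then $(E\psi')^2\le E\psi^2/\omega$ for every polynomial $\psi$. By the Riesz theorem there is a function $\varrho$ with $E\varrho^2\le1/\omega$ and $E\psi'=E[\varrho\psi]$ for all polynomials. The functions $\lambda Ee^{\lambda z}$ and $E[\varrho(z)e^{\lambda z}]$ are analytic for $|\operatorname{Re}\lambda|<a/2$, and they have the same Taylor series at zero. They therefore agree on the imaginary axis. Fourier inversion extends $E\psi'=E[\varrho\psi]$ to smooth compactly supported $\psi$. By (2), $\mathcal I\le1/\omega$.

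Given $\delta>0$, each law in $\mathcal F$ thus has a polynomial with $E\psi'=1$ and $E\psi^2<1/\mathcal I_0+\delta$. Moments are weakly continuous on $\mathcal F$, by the exponential moment bound. So $\psi/E\psi'$ has the same properties, with bounded coefficients, in a neighborhood of that law. A finite subcover gives one $k$ for all of $\mathcal F$. ∎

*Proof of Lemma 2:* Call an error *negligible* if it can be made smaller than any prescribed inverse power of $n$ by taking polynomially many samples.

By A2, Hölder's inequality, Chebyshev's inequality and a union bound, all sample moments of $s$ of order at most $4k$ have negligible error, with probability at least $1-1/(2n)$. Let $\hat R_s$ be the sample second moment matrix. By A1, $W_{\rm pre}H=O\hat R_s^{-1/2}$ for some orthogonal $O$. Put $A=OR_s^{-1/2}$. Then $W_{\rm pre}H-A$ is negligible, and so are the coefficients of each $\hat P_j-P_j$.

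Let $c^{(i)}$ attain (3) for $s_i$. The average over the points $(q_i,c^{(i)})$ is feasible. Indeed, $\sum_iq_iq_i^T$ has the same eigenvalues as $R_s$, and at each of these points $P_1=1$ and $P_2\le(k+1)B$. Its objective value is $\frac1n\sum_i\omega_k(s_i)$, up to a negligible error.

For any feasible $\tilde E$, repeated use of the norm constraints and Cauchy–Schwarz bounds all its moments by constants. In the same way, for a monomial $\mu$ and a polynomial $p$, both of degree at most $4k$,
$$|\tilde E[\mu p^2]|\le C\,\tilde Ep^2.$$
Replacing $\hat P_j$ by $P_j$ therefore has negligible effect on the objective and on the constraints. This gives (7) and (8).

It remains to check the running time. Choose $i$ uniformly and set
$$w=\sqrt{1-\tau^2}\,q_i+\tau\nu,\qquad c=c^{(i)}+\tau\nu'.$$
Here $\nu$ and $\nu'$ are independent and uniform on centered cubes, with covariances $I/n$ and $I$. This law satisfies the constraint on $X$, with constant slack if $\kappa>1$. For a sufficiently small inverse polynomial $\tau$, every polynomial in (6) is at least $\gamma^2/2$ on its support.

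A polynomial of bounded degree with unit coefficient norm has at least inverse polynomial mean square on each of these boxes. So all the semidefinite constraints hold with inverse polynomial slack. Within the affine space given by the equality constraints, the feasible set thus contains a ball of inverse polynomial radius and lies in a ball of polynomial radius. The ellipsoid method [21] then finds a feasible, $\gamma/2$-optimal point in polynomial time. ∎

*Proof of Corollary 2:* Fix a small $\delta>0$. By Lemma 2, with $\eta$ small, all listed filters have $|E(f^Ty)^2-1|\le\delta$. Put $\mu_{if}=E[s_if^Ty]$.

Replacing $s_i$ by $s_i\mathbf 1\{|s_i|\le R\}$ changes $\mu_{if}$ by at most $2\sqrt B/R$, and the truncated product has variance at most $2R^2$. Take $R=4\sqrt B/\delta$. By Chebyshev's inequality, an average over a constant number of pilots estimates $\mu_{if}$ within $\delta$ with probability at least $3/4$. The median $\hat\mu_{if}$ of $O(\log n)$ independent averages does so for all $i$ and $f$ at once, with probability at least $1-1/n$.

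For each $i$, choose $f$ maximizing $|\hat\mu_{if}|$, and let row $i$ of $W$ be $\hat\mu_{if}f^T$. Its mean squared error is
$$1-\hat\mu_{if}^2+O(\delta)\le1-\rho_i^2+O(\delta).$$
Taking $\delta$ small proves the claim. ∎

*Proof of Theorem 2:* In both constructions $y$ is white and $s_i=(He_i)^Ty$. Hence $\rho_i=\max_f|f^THe_i|$ once the filters are normalized to unit length.

*Part (a).* Let $m=\lfloor\theta n\rfloor$. The first $n-m$ sources are independent uniform signs. They have $V_i=1$, and $\omega_k(s_i)=0$ for $k\ge3$, as the test function $(t^3-t)/2$ shows.

The last $m$ sources are independent of the first ones and equal $\sqrt Q\,\zeta$. Here $\zeta$ is standard Gaussian in $\mathbb R^m$, and $Q$ is an independent scalar. For $\tau,\pi\in(0,1)$, let $Q=\tau$ with probability $1-\pi$, and let $Q$ otherwise take the value that makes $EQ=1$. These sources are uncorrelated and have $V_i\ge\tau$, since $Q\ge\tau$.

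As $\pi\to0$, their marginal law tends to $N(0,\tau)$ in total variation. By (2), the lower limit of its Fisher information is at least $1/\tau$. Given $\delta>0$, we can therefore fix $\pi$, and then $k$ by Lemma 1, so that $\omega_k(s_i)\le(1+\delta)\tau$ for these sources. Thus
$$\theta_k^2\le(1+\delta)\,\theta\tau\,(1+\theta/\tau)=(1+\delta)(\theta^2+\theta\tau).$$
This is at most $(\theta+\epsilon)^2$ for small $\tau$ and $\delta$. Assumptions A2 and A3 hold for some $B$ independent of $n$.

Let $H=I_{n-m}\oplus O$, with $O$ uniform on the orthogonal group. The law of $y$ does not depend on $O$, so the list is independent of $O$. For a unit vector $f$ and $i>n-m$, the spherical cap bound gives
$$P\big(|f^THe_i|\ge t\big)\le2e^{-mt^2/2}.$$
A union bound over $i$ and the list proves (a). For $\theta=1$, the sources have a common marginal law with $\mathcal I\tau$ arbitrarily close to 1 or larger. So the constant in the condition $\mathcal I\sigma^2>1$ cannot be lowered either.

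*Part (b).* Choose a power of two $b$ with $\epsilon^2b/4>a$, and let $b$ divide $n$. Let $U$ be block diagonal, with each block a Hadamard matrix of order $b$ divided by $\sqrt b$. Let $\zeta$ have independent integer entries with $P(\zeta_j=l)\propto e^{-l^2/2}$. Take $s=U\zeta$, rescaled by a constant to have unit variances. These sources are uncorrelated.

Before rescaling, $s$ lies on the lattice $U\mathbb Z^n$ and has weights proportional to $e^{-\|s\|^2/2}$. Given $s_{-i}$, the entry $s_i$ ranges over a coset of $\sqrt b\,\mathbb Z$ with Gaussian weights. Its variance is a positive, continuous, periodic function of the offset. So $V_i$ is bounded below by a constant depending only on $b$. The marginals are discrete and have exponential moments, so Lemma 1 gives $\theta_k\le\epsilon$ for large $k$. Then choose $B$ to satisfy A2 and A3.

Let $H=\Pi U^T$, with $\Pi$ a uniform permutation matrix. Again the law of $y$ does not depend on $H$. The column $He_i$ has entries $\pm b^{-1/2}$ on a uniformly random set of $b$ coordinates.

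Fix a unit vector $f$. At most $4b/\epsilon^2$ of its entries exceed $\epsilon/(2\sqrt b)$ in magnitude. The other entries contribute at most $\epsilon/2$ to $|f^THe_i|$. If the support of $He_i$ meets the large entries in $r$ positions, these contribute at most $\sqrt{r/b}$. So $|f^THe_i|\ge\epsilon$ requires $r\ge\epsilon^2b/4$, which has probability $O(n^{-\epsilon^2b/4})$. A union bound over $n^a$ filters shows that $P(\rho_i\ge\epsilon)\to0$, uniformly in $i$. ∎
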